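# Sorting the Information in a String, and an Unconditional Polynomial Time EL Theorem for Sumsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time algorithm that prints a list of invertible $n\times n$ matrices over $\mathbb F_2$. For every $n$-bit string $x$, some matrix $T$ in the list moves the information of $x$ to the front: each prefix of $Tx$, of length $m$, has Kolmogorov complexity $\min\{m,\mathbf K(x)\}\pm O(\log n)$. One matrix does this for any fixed number of strings and conditions. We use it to prove a resource bounded EL Theorem for sumsets, with no hardness assumption. If $A$ and $B$ are arbitrary sets of density at least $\delta$, then $A+B$ has a member of polynomial time complexity at most $-\log\delta+O(\log n)$. The same bound holds for all but a $\delta$ fraction of the translates of any set of density $\delta$.

## 1 Introduction

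The probabilistic method shows that the solutions of a problem form a set $D\subseteq\Sigma^n$ of density at least $\delta$. Derandomization, in the sense of Epstein [Ep22], converts this into a short description of one solution. Without time bounds, the conversion is made by the EL Theorem [EL11]. With time bounds, Epstein, building on [AF09], shows that a language $L\in\mathbf P$ of density $\delta_n$ satisfies
$$\min_{x\in L_n}\mathbf K^p(x)<-\log\delta_n+O(\log n)$$
for some polynomial $p$. This uses **Crypto**, the assumption that $\mathbf E$ needs exponential size circuits with $\Sigma_2^p$ gates. Hardness against nondeterministic circuits is enough [AIKS16]. Dropping the assumption for all of $\mathbf P$ would give, among other things, a deterministic polynomial time construction of primes.

We prove the same bound with no assumption and no verifier, for sets with additive structure. Strings are added coordinatewise modulo 2.

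**Theorem. (Sumsets Have Simple Members)** *There is a polynomial $p$ such that for all $A,B\subseteq\Sigma^n$ of density at least $\delta>0$,*
$$\min_{x\in A+B}\mathbf K^p(x)<-\log\delta+O(\log n).$$

The bound is tight up to the $O(\log n)$ term. It implies an EL Theorem for the translates of an arbitrary set. The error term is the randomness deficiency $\mathbf d(z|D)=n-\mathbf K(z|D)$ of the translation, and it costs nothing until it exceeds $-\log\delta$.

**Theorem. (Resource Bounded EL for Translates)** *There is a polynomial $p$ such that for every $D\subseteq\Sigma^n$ of density $\delta>0$ and every $z\in\Sigma^n$,*
$$\min_{x\in D+z}\mathbf K^p(x)<\max\{-\log\delta,\ \mathbf d(z|D)\}+O(\log n).$$

Small-bias sets [AGHP92] give these statements with $-2\log\delta$ in place of $-\log\delta$ in the first, and a sum in place of the maximum in the second. The improvement comes from the main result of this paper.

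**Theorem. (Sorting)** *Fix $\ell$. A polynomial time algorithm, on input $1^n$, prints a list of invertible $n\times n$ matrices over $\mathbb F_2$ with the following property. For all $x_1,\dots,x_\ell\in\Sigma^n$ and all strings $c_1,\dots,c_\ell$, some $T$ in the list satisfies*
$$\mathbf K\big((Tx_i)_{\le m}\,\big|\,c_i\big)=\min\{m,\mathbf K(x_i|c_i)\}\pm O(\log n)$$
*for all $i\le\ell$ and $m\le n$.*

Thus every string is one explicit change of basis away from a nearly incompressible block followed by redundant bits. The change of basis is named with $O(\log n)$ bits.

The closest published results are either nonlinear or less precise. Muchnik's theorem [Mu02] gives fingerprints with logarithmic precision, and Teutsch [Te14] obtains short descriptions in polynomial time using the dispersers of [TUZ07]. These maps are not linear, and the sumset theorem needs linearity. The extractors of [RRV02] are linear but have seeds of length $O(\log^3n)$, which gives quasipolynomial lists. Bauwens and Zimand [BZ20] build universal codes from them with overhead $O(\log^3 n)$. Those two constructions work for most seeds, which we do not claim for ours. When the strings are drawn from subspaces, the corresponding objects are rank extractors; see [GRSZ26].

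The proof has three steps.

1. A constant number of linear gates act on complexity as a comparator that is right slightly more often than it is wrong. The gates, and their analysis by dimension expanders and the polynomial Freiman–Ruzsa theorem, are adapted from the somewhere condenser of Li and Zhong [LZ24].
2. A row of these comparators sorts approximately. The analysis uses Gärtner's exponential change of variables for the asymmetric exclusion process [Gä88].
3. Approximate sorters are run at all scales at once with a shared seed. This follows the idea behind the sorting network of Ajtai, Komlós and Szemerédi [AKS83].

There are $O(\log n)$ rounds, and each uses $O(1)$ seed bits. Each also loses only $O(1)$ bits of complexity, because the chain rule for prefix complexity has constant precision.

### 1.1 Resource Bounded Derandomization

The following consequences are unconditional. The instances need not be uniformly computable.

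**Theorem. (Resource Bounded Derandomization)** *There is a polynomial $p$ for which the following hold.*

1. *Every solvable system of $s$ linear equations in $n$ unknowns over $\mathbb F_2$ has a solution $x$ with $\mathbf K^p(x)<s+O(\log n)$.*
2. *If the balls of radius $t$ in a translation invariant metric on $\Sigma^n$ have density $\delta$, then every ball of radius $2t$ contains an $x$ with $\mathbf K^p(x)<-\log\delta+O(\log n)$.*
3. *Let $f$ be any function on $\Sigma^n$. For all but a $1/n$ fraction of the salts $z$, every value $v$ of $f$ equals $f(x+z)$ for some $x$ with $\mathbf K^p(x)<n-\log|f^{-1}(v)|+O(\log n)$.*

### 1.2 Future Work

The matrix in the Sorting Theorem depends on the strings. Is there a list of polynomial size in which most matrices work for each string? The degree of our polynomial is large, while the lower bound in Remark 1 is nearly linear. What is the right size? Does the sumset theorem hold in cyclic groups, or for product sets in other groups? Our results do not remove **Crypto** for general languages in $\mathbf P$.

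## 2 Conventions

We identify $\Sigma=\{0,1\}$ with $\mathbb F_2$ and assume $n\ge2$. Logarithms are binary. The first $q$ bits of $y$ are written $y_{\le q}$. The density of $D\subseteq\Sigma^n$ is $|D|/2^n$.

$\mathbf K(x|c)$ is prefix complexity, and a set in a condition is given as a list. $\mathbf K^p(x)$ is the length of a shortest program that prints $x$ in time $p(\|x\|)$. The relations $<^+$, $>^+$, $=^+$ hold up to an absolute additive constant. We use the chain rule [LV19],
$$\mathbf K(w,z|c)=^+\mathbf K(w|c)+\mathbf K(z\,|\,c,w,\mathbf K(w|c)).$$
By the Kraft inequality, at most $2^j$ strings have $\mathbf K(x|c)\le j$, and every nonempty finite set $S$ has a member with $\mathbf K(x|c)\ge\log|S|$.

Four further results are used.

**Fact 1 (Dimension expanders [BY13, DS11]).** *There are constants $d_0$ and $\gamma_0>0$, and a polynomial time algorithm that on input $1^h$ prints $h\times h$ matrices $E_1,\dots,E_{d_0}$ over $\mathbb F_2$, such that*
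$$\dim\Big(V+\sum_iE_iV\Big)\ge(1+\gamma_0)\dim V$$
*for every subspace $V$ of dimension at most $h/2$.*

The construction is for large $h$. For the finitely many small $h$ one takes all matrices.

**Fact 2 (Balog–Szemerédi–Gowers [TV06]).** *There is a constant $C$ with the following property. If $L\ge2$ and $x_1+x_2=x_3+x_4$ has at least $|X|^3/L$ solutions in $X\subseteq\Sigma^h$, then some $X'\subseteq X$ has $|X'|\ge|X|/L^C$ and $|X'+X'|\le L^C|X'|$.*

**Fact 3 (Polynomial Freiman–Ruzsa [GGMT25]).** *A nonempty $X\subseteq\Sigma^h$ with $|X+X|\le L|X|$ is covered by at most $2L^{12}$ cosets of a subspace $V$ with $|V|\le|X|$.*

**Fact 4 (Small-bias sets [AGHP92]).** *In time polynomial in $n/\lambda$ one can print a multiset $W\subseteq\Sigma^n$ with $|\mathbf E_{w\in W}(-1)^{u\cdot w}|\le\lambda$ for all $u\ne0$.*

## 3 A Noisy Comparator

Take the matrices of Fact 1 and their transposes, and call them $E_1,\dots,E_d$. Let $E_0$ be the identity. There is a constant $\gamma>0$ such that every subspace $V\subseteq\Sigma^h$ has an index $i$ with
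$$\dim V-\dim(V\cap E_i^{-1}V)\ \ge\ \gamma\min\{\dim V,\ h-\dim V\},\tag{1}$$
where $E_i^{-1}V$ is the preimage. Indeed, the left side equals $\dim(V+E_iV)-\dim V$, so Fact 1 gives (1) when $\dim V\le h/2$. The left side is also the rank of the form $u^{\mathsf T}E_iv$ on $V^\perp\times V$. So it is unchanged when $(V,E_i)$ is replaced by $(V^\perp,E_i^{\mathsf T})$, which gives the other case.

The *projections* of $(x,y)\in\Sigma^h\times\Sigma^h$ are
$$P(x,y)=x,\qquad Q(x,y)=y,\qquad R_i(x,y)=x+E_iy\quad(0\le i\le d).$$
Each of the $d+3$ pairs
$$\{P,Q\},\quad\{P,R_0\},\quad\{Q,R_0\},\dots,\{Q,R_d\}\tag{2}$$
determines $(x,y)$. A *gate* is one of these pairs, in either order, viewed as an invertible linear map of $\Sigma^{2h}$. There are $2(d+3)$ gates, and we give them the same names for all $h$.

**Lemma 1.** *There is a rational $\beta\in(0,1)$ with the following property. Let $0\le j\le h$, and let $S\subseteq\Sigma^h\times\Sigma^h$ be nonempty. If every projection takes at most $2^j$ values on $S$, then*
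$$\log|S|\le2j+1-\beta\min\{j,h-j\}.$$

**Proof.** Put $J=2^j$ and write $|S|=2J^2/L$, so that $L\ge2$. It suffices to show that $\min\{j,h-j\}=O(\log L)$.

Let $X$ be the set of $x$ that occur as the first coordinate of at least $J/L$ pairs of $S$. At least $J^2/L$ pairs have their first coordinate in $X$, so $|X|\ge J/L$. The sums $x+y$ of these pairs take at most $J$ values.

Let $Y=Q(S)$. Let $r_X(u)$ count the representations $u=x+x'$ with $x,x'\in X$, and define $r_Y$ likewise. Counting solutions of $x+y=x'+y'$ by Cauchy–Schwarz gives
$$\sum_ur_X(u)r_Y(u)\ge\frac{(J^2/L)^2}{J}=\frac{J^3}{L^2}.$$
Since $\sum_ur_Y(u)^2\le J^3$, a second application gives $\sum_ur_X(u)^2\ge J^3/L^4\ge|X|^3/L^4$.

By Facts 2 and 3, there is a subspace $V$ with $|V|\le J$ and a coset $a+V$ containing at least $J/L^{O(1)}$ elements of $X$. Hence $S'=\{(x,y)\in S:x\in a+V\}$ has at least $2J^2/L_1$ elements, for some $L_1=L^{O(1)}$. In particular $|V|\ge J/L_1$.

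Let $Y'$ be the set of $y$ that occur as the second coordinate of at least $J/L_1$ pairs of $S'$. Then $|Y'|\ge J/L_1$. For $y\in Y'$, the coset $a+E_iy+V$ contains at least $J/L_1$ elements of $R_i(S)$. At most $L_1$ cosets of $V$ can do so.

Apply this to the indices $0$ and $i$. The linear map $y\mapsto(y+V,\ E_iy+V)$ takes at most $L_1^2$ values on $Y'$. Its kernel $V\cap E_i^{-1}V$ therefore has at least $J/L_1^3$ elements.

So the left side of (1) is at most $3\log L_1$ for every $i$. Since $j-\log L_1\le\dim V\le j$, we get $\min\{j,h-j\}\le(1+3/\gamma)\log L_1$. $\square$

The next lemma says that a random gate puts more than half of the information into the first half of its output. It holds for every string.

**Lemma 2.** *There is a constant $\alpha\in(0,1/2)$ such that, for every $z\in\Sigma^{2h}$ and every $c$, with $\kappa=\mathbf K(z|c,h)$ and $g$ a uniformly random gate,*
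$$\mathbf E_g\,\mathbf K\big((gz)_{\le h}\,\big|\,c,h\big)>^+\frac\kappa2+\alpha\min\{\kappa,2h-\kappa\}.$$

**Proof.** All complexities are conditional on $(c,h)$. For a pair $\{\pi,\pi'\}$ in (2), call $\mathbf K(\pi z)+\mathbf K(\pi'z)-\kappa$ its *excess*. Every excess is $>^+0$. Let $\eta$ be the maximum of $0$ and the excesses. The expectation in the lemma is $>^+\kappa/2+\eta/(2d+6)$. So it suffices to prove
$$\min\{\kappa,2h-\kappa\}\le O(\eta+1).\tag{3}$$

All three pairs among $P,Q,R_0$ occur in (2). Hence each of these three projections of $z$ has complexity $\kappa/2\pm O(\eta+1)$. The pairs $\{Q,R_i\}$ then give the same estimate for every projection. Let $j$ be the largest of these complexities, so that $\kappa=2j\pm O(\eta+1)$. If $j\ge h$, then (3) follows.

Otherwise put $u=\min\{j,h-j\}$. Let $S$ be the set of strings in $\Sigma^{2h}$ whose projections all have complexity at most $j$. It contains $z$, it can be enumerated given $j$, and Lemma 1 bounds its size. Given $h$, the number $j$ has a prefix-free description of length $2\log(u+1)+O(1)$. Describing $z$ by $j$ and its index in $S$ gives
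$$\kappa<^+2j-\beta u+2\log(u+1)<^+2j-\beta u/2.$$
Thus $u=O(\eta+1)$, which gives (3). $\square$

## 4 The Sorting Theorem

### 4.1 Profiles

A *round* on strings of length $n$ is a family of disjoint intervals $(l,r]$ of positions, each of even length. It is executed by choosing one gate $g$ and applying it to every interval. A *schedule* is a finite sequence of rounds. A *seed* $g_1g_2\cdots$ lists one gate for each round. Probabilities refer to a uniform seed.

A *profile* is a function $F:\{0,\dots,n\}\to\mathbb R$ with $0\le F(q+1)-F(q)\le1$. Let $(l,r]$ have length $2h$. Given $F(l)$ and $F(r)$, the least and greatest possible values at the midpoint are
$$F^-=\max\{F(l),F(r)-h\},\qquad F^+=\min\{F(l)+h,F(r)\}.$$
To *update* the interval with weight $\theta\in[0,1]$, set the midpoint value to $(1-\theta)F^-+\theta F^+$. Give the other interior points the least values compatible with the values at $l$, $l+h$ and $r$. Nothing else changes.

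A *noisy run* of a schedule is a sequence of profiles $F_0,F_1,\dots$, where $F_t$ comes from $F_{t-1}$ by updating the intervals of round $t$. Each weight in round $t$ is a function of $g_1,\dots,g_t$. For every $g_1,\dots,g_{t-1}$, its average over $g_t$ is at least $1/2+\alpha$. The weights of different intervals may be correlated in any way.

**Lemma 3.** *There is a constant $C$ with the following property. Let the condition $c$ include a schedule. Let $x\in\Sigma^n$, a profile $F_0$ and a real $\Delta$ satisfy $\mathbf K(x_{\le q}|c)\ge F_0(q)-\Delta$ for all $q$. Let $x^t$ be the string after $t$ rounds. Then there is a noisy run from $F_0$ such that, for every seed and all $t$ and $q$,*
$$\mathbf K(x^t_{\le q}\,|\,c,g_1,\dots,g_t)\ge F_t(q)-\Delta-Ct.$$

**Proof.** We define the weights by induction on $t$. Fix $g_1,\dots,g_{t-1}$ and let $c'=(c,g_1,\dots,g_{t-1})$. Put $f(q)=\mathbf K(x^{t-1}_{\le q}|c')$. For $g_t=g$, put $f_g(q)=\mathbf K(x^t_{\le q}|c',g)$. There are three kinds of position.

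*Positions interior to no interval.* The old and new prefixes determine each other given $c'$ and $g$. There are constantly many gates, so $f_g(q)=^+f(q)$.

*Midpoints.* Let $(l,r]$ be an interval of length $2h$. Write $x^{t-1}_{\le r}=wz$ with $\|w\|=l$, and let $c''=(c',w,f(l))$. Given $c'$, the interval can be computed from its left end, from its midpoint, or from its right end. In particular $c''$ determines $h$. Put $\kappa=\mathbf K(z|c'')$ and $\kappa_g=\mathbf K((gz)_{\le h}|c'')$. The chain rule gives
$$f(r)=^+f(l)+\kappa,\qquad f_g(l+h)=^+f(l)+\kappa_g.$$

Changing $\kappa$ by $O(1)$, assume $\kappa\le2h$. Let $\kappa^-=\max\{0,\kappa-h\}$ and $\kappa^+=\min\{h,\kappa\}$. Since $g$ is invertible, $\kappa^-<^+\kappa_g<^+\kappa^+$. So there are $\theta_g\in[0,1]$ with
$$\kappa_g=^+(1-\theta_g)\kappa^-+\theta_g\kappa^+.\tag{4}$$

We have $\kappa^-+\kappa^+=\kappa$ and $\kappa^+-\kappa^-=\min\{\kappa,2h-\kappa\}$. If $\bar\theta$ is the average of the $\theta_g$, Lemma 2 therefore says
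$$(1/2+\alpha-\bar\theta)(\kappa^+-\kappa^-)<^+0.$$
If $\bar\theta<1/2+\alpha$, replace each $\theta_g$ by $\theta_g+\mu(1-\theta_g)$, where $\mu=(1/2+\alpha-\bar\theta)/(1-\bar\theta)$. The average becomes $1/2+\alpha$. Equation (4) still holds, because $\mu(\kappa^+-\kappa^-)=O(1)$.

Use the $\theta_g$ as the weights. Then
$$f_g(l+h)=^+(1-\theta_g)\max\{f(l),f(r)-h\}+\theta_g\min\{f(l)+h,f(r)\}.$$
The right side is nondecreasing in $f(l)$ and $f(r)$, and adding a constant to both adds that constant to it. By induction it is at least $F_t(l+h)-\Delta-C(t-1)$.

*Other interior positions.* Let $q$ lie between consecutive members $q_1<q_2$ of $\{l,l+h,r\}$. Both are computable from $q$ and $c'$. Hence
$$f_g(q)>^+\max\{f_g(q_1),\ f_g(q_2)-(q_2-q)\}.$$
The same formula defines $F_t(q)$ from $F_t(q_1)$ and $F_t(q_2)$.

In every case the additional loss is an absolute constant. $\square$

### 4.2 Sweeps

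Divide an interval $(l,r]$ into $N\ge2$ blocks of length $h$. A *sweep* of the interval consists of $C_1N$ rounds, where $C_1$ is a constant fixed below. Its $t$th round has the intervals
$$\big(l+(j-1)h,\ l+(j+1)h\big],\qquad0<j<N,\quad j\equiv t\pmod 2.$$
A sweep does not change $F(l)$ or $F(r)$. Put
$$G(j)=\frac{F(l+jh)-F(l)}h,\qquad\kappa=G(N),\qquad\rho=\frac{1-2\alpha}{1+2\alpha}.$$

**Lemma 4.** *In a noisy run, conditional on everything before the sweep, the values $G'$ after it satisfy, for $0<j<N$,*
$$\mathbf E[\kappa-G'(j)]\le2\kappa\rho^{\,j-\kappa},\qquad\mathbf E[j-G'(j)]\le2(N-\kappa)\rho^{\,\kappa-j}.$$

**Proof.** Let $\alpha_\pm=1/2\pm\alpha$, so that $\rho=\alpha_-/\alpha_+$. When $j$ is updated, its extreme values are
$$G^-=\max\{G(j-1),G(j+1)-1\},\qquad G^+=\min\{G(j-1)+1,G(j+1)\}.$$
The function $y\mapsto\rho^y$ is convex and decreasing. So the new value of $\rho^{G(j)}$ has conditional expectation at most
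$$\alpha_-\rho^{G^-}+\alpha_+\rho^{G^+}=\alpha_-\rho^{G(j-1)}+\alpha_+\rho^{G(j+1)}.\tag{5}$$
To check the equality, note that $(G^-,G^+)$ is either $(G(j-1),G(j+1))$ or $(G(j+1)-1,G(j-1)+1)$. In the second case use $\alpha_-=\rho\alpha_+$.

Let $Z(j)=\rho^{G(j)-\kappa}-1$ and $Z_0=\rho^{-\kappa}-1$. Then $0\le Z(j)\le Z_0$ and $Z(N)=0$. Put $\tau=2\sqrt{\alpha_-\alpha_+}<1$ and
$$B_t(j)=Z_0\big(\rho^j+\tau^t\rho^{(j-N)/2}\big).$$
Direct calculation gives $B_t(j)=\alpha_-B_{t-1}(j-1)+\alpha_+B_{t-1}(j+1)$.

Initially $Z\le B_0$, and the two end values satisfy $Z\le B_t$ for all $t$. The interior neighbors of a point updated in round $t\ge2$ were updated in round $t-1$. By (5) and induction, a value $Z(j)$ written in round $t$ has expectation at most $B_t(j)$.

Choose the integer $C_1$ so that $\tau^{C_1-1}\le\rho$. Every interior point is updated in one of the last two rounds, and there $\tau^t\le\rho^N$. So at the end $\mathbf EZ(j)\le2Z_0\rho^j$. With $\lambda=\ln(1/\rho)$ we have $Z(j)\ge\lambda(\kappa-G'(j))$ and $Z_0\le\lambda\kappa\rho^{-\kappa}$. This proves the first inequality.

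For the second, let $\tilde G(j)=j-\kappa+G(N-j)$. It runs from $0$ to $N-\kappa$, has increments in $[0,1]$, and obeys the same update rule with the same weights. The argument above does not depend on which parity is updated first. Apply it to $\tilde G$ at $N-j$. $\square$

### 4.3 All Scales at Once

A sweep with constantly many blocks leaves an error proportional to its length. We now shrink the unsorted central region geometrically. Meanwhile, sweeps on both sides carry the earlier errors back toward the center.

**Lemma 5.** *For each $\ell$ there is an integer $N$ with the following property. For $M=2^IN$ with $I\ge1$, one can construct in time polynomial in $M$ a schedule of $O(NI)$ rounds on strings of length $2M$. For any $\ell$ noisy runs of it, each starting with $F(0)=0$ and $F(2M)=M$, some seed makes all of them end with $F(M)\ge M-3N$.*

**Proof.** Choose an even $N$ so that $\epsilon=2\rho^{N/4}$ satisfies $384\,\ell\epsilon<1$. For a profile with $F(0)=0$ and $F(2M)=M$, and for $0\le v\le M$, define
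$$a(v)=M-v-F(M-v),\qquad b(v)=M-F(M+v).$$
Both are nonnegative and vanish at $v=M$. Set them to $0$ for $v>M$. Let
$$e(v)=a(v)+b(v),\qquad\Phi(u)=\sum_{j\ge0}5^je(4^ju).$$

*Passes.* Let $u=2^iN\le M$ with $i\ge0$. An *outward pass at $u$* sweeps the intervals
$$(M-4v,M-v]\quad\text{and}\quad(M+v,M+4v]$$
for all $v=4^ju$ with $j\ge0$ and $4v\le M$. Each is divided into $3N$ blocks of length $v/N$. An *inward pass at $u$* does the same and also sweeps $(M-u,M+u]$, divided into $2N$ blocks of length $u/N$. The intervals are disjoint, so the sweeps share their rounds and a pass takes $3C_1N$ rounds.

Assume $\Phi(u)\le u/4$ before the pass, and mark values after it with a prime. We apply Lemma 4 to each interval, writing $h$ for its block length.

- On the right interval, $h\kappa=b(v)-b(4v)\le b(v)$, so $\kappa\le N/4$. The difference $b'(2v)-b(4v)$ equals $h(\kappa-G'(N))$. Its mean is at most $\epsilon b(v)$.
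- On the left interval, $h(3N-\kappa)=a(v)-a(4v)\le a(v)$, so $\kappa\ge11N/4$. The difference $a'(2v)-a(4v)$ equals $h(2N-G'(2N))$. Its mean is at most $\epsilon a(v)$.
- On the central interval, $h\kappa=u+a(u)-b(u)$, so $3N/4\le\kappa\le5N/4$. Here $a'(u/2)-a(u)=h(N/2-G'(N/2))$ and $b'(u/2)-b(u)=h(\kappa-G'(3N/2))$. Each has mean at most $2\epsilon u$.

All these differences are nonnegative. If $4v>M$, then $2v\ge M$ and $e'(2v)=e(4v)=0$. Thus for all $j\ge1$,
$$e'(4^ju/2)=e(4^ju)+X_j,\qquad X_j\ge0,\qquad\mathbf EX_j\le\epsilon\,e(4^{j-1}u).$$
For an inward pass the same identity holds at $j=0$, with $\mathbf EX_0\le4\epsilon u$. For an outward pass put $X_0=0$.

The sum $X=\sum_j5^jX_j$ has mean at most $4\epsilon u+5\epsilon\Phi(u)\le6\epsilon u$. By Markov's inequality, $X>u/64$ has probability at most $384\epsilon<1/\ell$. So if all $\ell$ runs have $\Phi(u)\le u/4$, the gates of the pass can be chosen so that all of them satisfy
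$$\begin{aligned}\Phi'(u/2)&\le\Phi(u)+u/64&&\text{after an inward pass,}\\ \Phi'(2u)&\le(\Phi(u)+u/64)/5&&\text{after an outward pass.}\end{aligned}\tag{6}$$

*Stages.* The stage at $u\ge4N$ consists of an inward pass at $u$, an inward pass at $u/2$, and an outward pass at $u/4$. Suppose that all runs enter it with $\Phi(u)\le u/32$. Choosing the gates by (6) gives, after the three passes in turn,
$$\Phi(u/2)\le\frac{3u}{64},\qquad\Phi(u/4)\le\frac{7u}{128},\qquad\Phi(u/2)\le\frac{3u}{256}.$$
The first two bounds meet the hypothesis of the next pass. The third is less than $(u/2)/32$.

The schedule consists of the stages at $u=M,M/2,\dots,4N$, and is empty if $I=1$. Initially $\Phi(M)=0$, so at the end $\Phi(2N)\le N/16$. Then
$$F(M)\ge F(M-2N)=M-2N-a(2N)\ge M-3N.\qquad\square$$

### 4.4 Proof of the Sorting Theorem

From here on, implied constants may depend on $\ell$.

**Lemma 6.** *Fix $\ell$. Given $m\le n$, one can print in time polynomial in $n$ a list of $m\times n$ matrices of rank $m$ with the following property. For all $x_1,\dots,x_\ell\in\Sigma^n$ and all $c_1,\dots,c_\ell$, some $H$ in the list satisfies, for every $i$,*
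$$\mathbf K(Hx_i|c_i)\ge\min\{m,\mathbf K(x_i|c_i)\}-O(\log n).$$

**Proof.** Use the schedule of Lemma 5 for the least admissible $M\ge n$. It has $O(\log n)$ rounds, so there are polynomially many seeds. The schedule and any one seed are described by $O(\log n)$ bits.

Run the schedule with seed $\sigma$ on the string $rx0\cdots0\in\Sigma^{2M}$, where $r\in\Sigma^{M-m}$ and $x\in\Sigma^n$. The first $M$ output bits have the form $B_\sigma r+C_\sigma x$. Since $B_\sigma$ has $M-m$ columns, we can compute an $m\times M$ matrix $\Pi_\sigma$ of rank $m$ with $\Pi_\sigma B_\sigma=0$. Let $H_\sigma=\Pi_\sigma C_\sigma$.

For each $i$ choose $r_i$ with $\mathbf K(r_i|x_i,c_i)\ge M-m$, and let $y_i=r_ix_i0\cdots0$. By the chain rule,
$$\mathbf K(y_i|c_i)\ge M-\Delta_i-O(\log n),\qquad\text{where }\Delta_i=\max\{0,m-\mathbf K(x_i|c_i)\}.$$
Deleting $2M-q$ bits lowers complexity by at most $2M-q+O(\log n)$. So Lemma 3 applies to $y_i$, with the schedule added to the condition $c_i$, with $F_0(q)=\max\{0,q-M\}$, and with $\Delta=\Delta_i+O(\log n)$.

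This gives $\ell$ noisy runs. By Lemma 5, one seed $\sigma$ satisfies, for every $i$,
$$\mathbf K(B_\sigma r_i+C_\sigma x_i\,|\,c_i)\ge M-\Delta_i-O(\log n).$$
The image of this string under $\Pi_\sigma$ is $H_\sigma x_i$. So the string is determined by $H_\sigma x_i$, by $(n,m,\sigma)$, and by $M-m$ further bits. Hence $\mathbf K(H_\sigma x_i|c_i)\ge m-\Delta_i-O(\log n)$.

Finally, replace each $H_\sigma$ by an $m\times n$ matrix of rank $m$ whose row space contains that of $H_\sigma$. The bound is preserved up to $O(\log n)$. $\square$

**Theorem 1 (Sorting).** *Fix $\ell$. In time polynomial in $n$ one can print a list $\mathcal T_{n,\ell}$ of invertible $n\times n$ matrices with the following property. For all $x_1,\dots,x_\ell\in\Sigma^n$ and all $c_1,\dots,c_\ell$, some $T\in\mathcal T_{n,\ell}$ satisfies*
$$\mathbf K\big((Tx_i)_{\le m}\,\big|\,c_i\big)=\min\{m,\mathbf K(x_i|c_i)\}\pm O(\log n)$$
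*for all $i\le\ell$ and $m\le n$.*

**Proof.** Consider all sequences $n=m_0\ge m_1\ge\dots\ge m_\ell\ge2$, and all choices of an $m_j\times m_{j-1}$ matrix $H_j$ from Lemma 6. The products $H_j\cdots H_1$ have rank $m_j$ and nested row spaces. By extending bases, compute an invertible $T$ whose first $m_j$ rows span the row space of $H_j\cdots H_1$, for every $j$. These matrices form $\mathcal T_{n,\ell}$. There are polynomially many, so each has complexity $O(\log n)$. This proves the upper bound in the theorem.

For the lower bound, order the pairs $(x_i,c_i)$ by decreasing $\mathbf K(x_i|c_i)$. Let $m_i$ be the point of $[2,n]$ nearest to $\mathbf K(x_i|c_i)$. The two numbers differ by $O(\log n)$. Choose $H_1,\dots,H_\ell$ in turn by Lemma 6, applied each time to the current images of all $\ell$ strings. By induction on $j$,
$$\mathbf K(H_j\cdots H_1x_i\,|\,c_i)\ge\min\{m_j,\mathbf K(x_i|c_i)\}-O(\log n).$$

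At $j=i$, this says that the prefix of $Tx_i$ of length $m_i$ has complexity at least $m_i-O(\log n)$ given $c_i$. Longer prefixes satisfy the same bound. Shortening it to length $m$ loses at most $m_i-m+O(\log n)$. $\square$

**Remark 1.** Any list with this property has $\Omega(n/\log n)$ members. Let it have $L$ members, and put $m=\lfloor n/2\rfloor$. For each matrix, take a subspace of dimension $\lfloor m/L\rfloor$ in the kernel of its first $m$ rows. Let $V$ be the sum of these subspaces, so $\dim V\le m$. Take $x\in V$ with $\mathbf K(x|V)\ge\dim V$. Given $V$, every $(Tx)_{\le m}$ has complexity at most $\dim V-\lfloor m/L\rfloor+O(\log n)$.

The theorem has a combinatorial consequence for arbitrary sets.

**Corollary 1.** *For all nonempty $S_1,\dots,S_\ell\subseteq\Sigma^n$, some $T\in\mathcal T_{n,\ell}$ satisfies*
$$\big|\{(Tx)_{\le m}:x\in S_i\}\big|\ge\min\{2^m,|S_i|\}\big/n^{O(1)}$$
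*for all $i\le\ell$ and $m\le n$.*

**Proof.** Take $c_i=S_i$ and $x_i\in S_i$ with $\mathbf K(x_i|S_i)\ge\log|S_i|$. Given $S_i$, the string $(Tx_i)_{\le m}$ is described by $T$, $m$, and its index in the displayed set. Now apply Theorem 1. $\square$

## 5 Linear Codebooks for a Naive Sender

Alice holds $x$, and $\ell$ receivers hold $c_1,\dots,c_\ell$. Alice does not know their strings. She is given $O(\log n)$ help bits naming a matrix $T$, and she broadcasts $Tx$ one bit at a time. Receiver $i$ can stop listening after $\mathbf K(x|c_i)$ bits.

This is a linear, polynomial time form of Muchnik's theorem [Mu02]. As in that theorem, the help bits depend on all the strings. The receivers also use $O(\log n)$ help bits, and they have no time bound.

**Corollary 2.** *For all $x_1,\dots,x_\ell\in\Sigma^n$ and all $c_1,\dots,c_\ell$, some $T\in\mathcal T_{n,\ell}$ satisfies*
$$\mathbf K\big(x_i\,\big|\,(Tx_i)_{\le m},c_i\big)=O(\log n)$$
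*whenever $\min\{n,\mathbf K(x_i|c_i)\}\le m\le n$.*

**Proof.** The string $u=(Tx_i)_{\le m}$ is computed from $x_i$ with $O(\log n)$ bits. By the chain rule,
$$\mathbf K(x_i|u,c_i)\le\mathbf K(x_i|c_i)-\mathbf K(u|c_i)+O(\log n).$$
Theorem 1 bounds this by $O(\log n)$. $\square$

Linearity lets separate senders combine their messages. Two senders holding $x$ and $y$ can apply the matrix that sorts $x+y$, and each send a prefix of length $\min\{n,\mathbf K(x+y)\}$. The sum of the two messages determines $x+y$ up to $O(\log n)$ bits.

## 6 Resource Bounded EL Theorem

**Theorem 2 (Sumsets Have Simple Members).** *There are a polynomial $p$ and sets $\Lambda_s\subseteq\Sigma^n$, for $0\le s\le n$, computable from $(n,s)$, such that:*

1. *every $x\in\Lambda_s$ has $\mathbf K^p(x)<s+O(\log n)$;*
2. *$\Lambda_s$ meets $A+B$ whenever $A,B\subseteq\Sigma^n$ have density at least $2^{-s}$.*

**Proof.** Following the idea of [WZ99], we pass to a quotient in which both sets are dense. For $T\in\mathcal T_{n,2}$, let $V_T$ be the kernel of the first $n-s$ rows of $T$. It has dimension $s$. By Corollary 1 there is a constant $C$ such that, for some $T$, both $A'=A+V_T$ and $B'=B+V_T$ have density at least $n^{-C}$.

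Take $W$ from Fact 4 with $\lambda=n^{-C}/2$, and define
$$\Lambda_s=\bigcup_{T\in\mathcal T_{n,2}}(W+V_T).$$
A member is printed in polynomial time from $n$, $s$, the index of $T$, an index into $W$, and $s$ coordinates in $V_T$. This proves the first statement.

Let $\mu$ and $\nu$ be the densities of $A'$ and $B'$. By Fourier expansion, Cauchy–Schwarz and Parseval's identity,
$$\Pr_{y\in\Sigma^n,\,w\in W}[y\in A',\ y+w\in B']=\sum_u\hat1_{A'}(u)\hat1_{B'}(u)\,\mathbf E_w(-1)^{u\cdot w}\ \ge\ \mu\nu-\lambda\sqrt{\mu\nu}\ >\ 0.$$
So some $w\in W$ lies in $A'+B'=A+B+V_T$. Hence $w+V_T$ meets $A+B$. $\square$

Taking $s=\min\{n,\lceil-\log\delta\rceil\}$ gives the form in the introduction. For tightness, let $A$ consist of the extensions of an incompressible $s$-bit string, and let $B$ consist of the extensions of $0^s$. Then $A+B=A$, and all its members have complexity at least $s-O(\log n)$.

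**Theorem 3 (Resource Bounded EL for Translates).** *Let $D\subseteq\Sigma^n$ have density $\delta>0$. For every integer $j$ with $-\log\delta\le j\le n$, fewer than $2^{n-j}$ strings $z$ have $(D+z)\cap\Lambda_j=\emptyset$. Moreover, for a polynomial $p$ independent of $D$, and for every $z\in\Sigma^n$,*
$$\min_{x\in D+z}\mathbf K^p(x)<\max\{-\log\delta,\ \mathbf d(z|D)\}+O(\log n).$$

**Proof.** Let $Z_j$ be the set of these $z$. Then $D+Z_j$ misses $\Lambda_j$. Since $D$ has density at least $2^{-j}$, Theorem 2 forces $|Z_j|<2^{n-j}$.

The set $Z_j$ is computable from $D$ and $j$. So each $z\in Z_j$ has $\mathbf d(z|D)\ge j-C\log n$, for a constant $C$. Given $z$, take the least integer $j\ge-\log\delta$ with $j>\mathbf d(z|D)+C\log n$. If $j\le n$, then $z\notin Z_j$, so $D+z$ meets $\Lambda_j$. If $j>n$, any member of $D+z$ satisfies the bound. $\square$

In [Ep22], **Crypto** is used to give every value of a hash function a preimage with a short, efficiently expanded key. After one random salt is added to the input, this holds unconditionally for every function and for all its values at once.

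**Corollary 3.** *Let $f$ be any function on $\Sigma^n$. For all but a $1/n$ fraction of $z\in\Sigma^n$, every value $v$ of $f$ has an $x$ with $f(x+z)=v$ and*
$$\mathbf K^p(x)<n-\log|f^{-1}(v)|+O(\log n).$$

**Proof.** Let $s(v)=\lceil n-\log|f^{-1}(v)|\rceil$ and $j(v)=s(v)+\lceil2\log(n+1)\rceil$. If $j(v)>n$, the bound is trivial. Otherwise, by Theorem 3, $f^{-1}(v)+z$ meets $\Lambda_{j(v)}$ for all but a $2^{-j(v)}$ fraction of $z$. For each $s\in\{0,\dots,n\}$, at most $2^s$ values have $s(v)=s$. So the excluded fractions sum to at most $1/(n+1)$. $\square$

## 7 Resource Bounded Derandomization

The two examples below use no random translation. They hold for every instance, and the program that prints the solution does not see the instance.

### 7.1 Linear-Equations

**Corollary 4.** *Every solvable system of $s$ linear equations in $n$ unknowns over $\mathbb F_2$ has a solution $x$ with $\mathbf K^p(x)<s+O(\log n)$.*

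**Proof.** We may assume $s\le n$. Let $A$ be the solution set, and let $B$ be the solution set of the homogeneous system. Both have density at least $2^{-s}$, and $A+B=A$. Apply Theorem 2. $\square$

### 7.2 Covering

Suppose that the closed balls of radius $t$ in a translation invariant metric have density $2^{-s}$. The centers of a maximal packing form a codebook of at most $2^s$ words with covering radius at most $2t$. That codebook depends on the metric. The single explicit codebook $\Lambda_s$, of size at most $2^sn^{O(1)}$, serves all such metrics.

**Corollary 5.** *Consider any translation invariant metric on $\Sigma^n$ whose closed balls of radius $t$ have density at least $2^{-s}$, where $0\le s\le n$. Then every $y\in\Sigma^n$ is within distance $2t$ of some $x\in\Lambda_s$. In particular, $\mathbf K^p(x)<s+O(\log n)$.*

**Proof.** Let $A$ and $B$ be the balls of radius $t$ around $y$ and $0$. By translation invariance and the triangle inequality, $A+B$ lies within distance $2t$ of $y$. Apply Theorem 2. $\square$
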